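\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\ox}{\bar x}
\newcommand{\od}{\bar d}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TC}{TC}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Err}{Err}

\title{Wavelet Score-Based Generation of Critical $\varphi^4$ Fields\\ in Linear Time}
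\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Wavelet Score-based Generative Model (WSGM) samples a random field from coarse to fine scales, with one conditional diffusion per scale. Its efficiency has been proved for Gaussian fields and observed numerically at phase transitions. We prove it for the critical nearest-neighbour $\varphi^4$ model, at any coupling strength and in any dimension $n\ge3$. This includes the three-dimensional critical point, which has neither an exact solution nor a small parameter. We show that the conditional scores of Haar wavelet coefficients are regular and local, uniformly over all scales. As a result, a Kullback--Leibler error $\varepsilon$ per coefficient is reached at every scale with $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ steps per scale and receptive fields of size polynomial in $1/\varepsilon$. The size of the score networks and the number of training samples are also independent of the system size, so that training and sampling take linear time. In contrast, for a single-scale model, the number of steps times the receptive radius must grow like a power of the system size. The results also hold for planar sections of the three-dimensional field. For the planar $\varphi^4$ model, they are conditional on one estimate on the two-point function.
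\end{abstract}

\section{Introduction}

At a continuous phase transition, a physical field fluctuates at all scales, and local sampling algorithms slow down as the system grows. \citet{guth2022} proposed to avoid this by inverting the renormalization group with score-based diffusions \citep{ho2020,song2021}. Their Wavelet Score-based Generative Model (WSGM) draws the normalized wavelet coefficients of each scale given the coarser ones. They argued that its cost is linear in the number of pixels. They proved that the number of steps stays bounded for Gaussian fields with a power-law spectrum, observed the same behaviour on the critical $\varphi^4$ model, and asked for a proof beyond the Gaussian case.

A linear cost requires two properties. The number of diffusion steps must not grow with the scale. The score at each position must also be computable in bounded time, as is the case when it depends on a bounded number of neighbouring coefficients. This locality is well supported by experiments \citep{marchand2022,kadkhodaie2023,lempereur2024}. Both properties concern the law of the field after an arbitrarily large number of renormalization steps. At an interacting critical point, this law has no explicit energy and is not expected to approach a Gaussian. Gaussian calculations and perturbation theory thus give no access to it.

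We prove both properties without computing the renormalized law, and without assuming the existence of a scaling limit or of critical exponents. Correlation inequalities are the natural non-perturbative tool, but conditioning on block averages destroys the ferromagnetic structure that they require. The key idea is to condition instead on noisy observations of individual pixels. This preserves ferromagnetism, it screens long-range correlations, and information inequalities transfer the resulting bounds to block averages.

Section~\ref{sec:setting} reviews the WSGM and introduces a class of ferromagnetic multiscale processes which contains the critical $\varphi^4$ model in dimension $n\ge3$. Section~\ref{sec:scores} studies their conditional scores, and Section~\ref{sec:acceleration} derives complexity bounds. Our contributions are the following:
\begin{itemize}
\item Regularity and locality theorems for the renormalized distributions and their conditional scores, with constants that do not depend on the scale (Theorems~\ref{thm:entropy} and~\ref{thm:scores}). They concern the exact wavelet coefficients, without added noise or early stopping.
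\item A proof that a WSGM learns and samples these critical fields in linear time, with a small error per coefficient at every scale (Theorems~\ref{thm:main} and~\ref{thm:learning}). Single-scale models with boundedly many steps and bounded receptive fields cannot do so (Proposition~\ref{prop:lower}).
\end{itemize}
For the planar $\varphi^4$ model simulated by \citet{guth2022}, we verify all assumptions but one. The missing one follows from the conjectured decay of its two-point function, which we do not prove.

\section{Sampling of Multiscale Processes with Wavelet Score-Based Models}
\label{sec:setting}

\subsection{Wavelet Score-Based Generative Models}

\paragraph{Normalized wavelet coefficients}
Let $x=(x(u))_{u\in\Z^n}$ be a stationary centered field with $\E[x(0)^2]=1$. The signal $x_0$ is its restriction to $\{0,\dots,L-1\}^n$, where $L=2^J$. With the orthogonal Haar filters $(G,\bar G)$, we set
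\[
x_j=\gamma_j^{-1}Gx_{j-1},\qquad \ox_j=\gamma_j^{-1}\bar Gx_{j-1},\qquad 1\le j\le J .
\]
Both are indexed by a grid of $d_j=(2^{-j}L)^n$ positions. Each $x_j(u)$ is proportional to the sum of $x$ over a dyadic block of side $2^j$, and $\ox_j(u)$ has $2^n-1$ channels. The factor $\gamma_j$ is such that $\E\|\ox_j\|^2=\od_j$, where $\od_j=(2^n-1)d_j$. We write $p_j$ for the law of $x_j$. The scalar $x_J$, normalized to unit variance, is treated as one more coefficient $\ox_{J+1}$, with $\od_{J+1}=1$ and with no conditioning variable.

\paragraph{Conditional diffusions}
Let $\ox_{j,t}=\rme^{-t}\ox_j+(1-\rme^{-2t})^{1/2}z$, where $z\sim\mathcal N(0,\Id)$. The score of its conditional law given $x_j$ is
\begin{equation}\label{eq:score}
\bs_{j,t}=\nabla\log\bar p_{j,t}(\ox_{j,t}\,|\,x_j)=-(1-\rme^{-2t})^{-1/2}\,\E[z\,|\,\ox_{j,t},x_j].
\end{equation}
Fix times $0=t_0<\dots<t_N=T$, with $\delta_k=t_k-t_{k-1}$, and approximations $\hat\bs_{j,k}$ of $\bs_{j,t_k}$. Given $x_j$, a WSGM draws $\tilde x_N\sim\mathcal N(0,\Id)$ and iterates
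\begin{equation}\label{eq:euler}
\tilde x_{k-1}=\tilde x_k+\delta_k\{\tilde x_k+2\hat\bs_{j,k}(\tilde x_k\,|\,x_j)\}+\sqrt{2\delta_k}\,z_k,\qquad z_k\overset{\rm i.i.d.}{\sim}\mathcal N(0,\Id).
\end{equation}
It takes $\tilde x_0$ as a sample of $\ox_j$, and computes $x_{j-1}$ with an inverse Haar transform. This is done for $j=J+1,\dots,1$, with the same times $t_k$. We write $\tilde p_j$ for the law of the generated $x_j$.

\paragraph{Local scores}
Let $|\cdot|$ be the supremum norm on the grid. A score approximation has \emph{radius} $R$ if its value at a position $u$ depends only on the coefficients at positions $v$ with $|v-u|\le R$. The best such approximation in mean square is
\[
\bs^R_{j,t}(u)=\E\big[\bs_{j,t}(u)\,\big|\,\ox_{j,t}(v),\,x_j(v):\ |v-u|\le R\big].
\]
By \eqref{eq:score}, it is also the minimizer of the denoising score matching loss among functions of radius $R$.

\paragraph{Error at all scales}
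\citet{guth2022} measure the error per pixel, $\KL(p_0\|\tilde p_0)/d_0$. This quantity gives a weight $2^{-nj}$ to the scale $2^j$, and is thus insensitive to the large scales which characterize a critical field. We control the stronger error
\begin{equation}\label{eq:err}
\Err=\max_{0\le j\le J}\ \KL(p_j\|\tilde p_j)/d_j .
\end{equation}
Each renormalized field must now be accurate relative to its own dimension. At the coarsest scales, where $d_j$ is bounded, $\Err$ also controls the total variation distance.

\subsection{Ferromagnetic Multiscale Processes}

\paragraph{The $\varphi^4$ model}
Let $\beta,g>0$ and $a\in\R$. On a finite $\Omega\subset\Z^n$, the $\varphi^4$ model has a density proportional to $\rme^{-E(x)}$, with
\[
E(x)=-\beta\sum_{\{u,v\}\subset\Omega,\ u\sim v}x(u)x(v)+\sum_{u\in\Omega}\big(g\,x(u)^4+a\,x(u)^2\big),
\]
where $u\sim v$ denotes nearest neighbours. We consider its stationary limit as $\Omega\uparrow\Z^n$. Rescaling $x$ to unit variance only changes the parameters. The two-point function is $S(u)=\E[x(0)x(u)]$, and the critical point $\beta_c=\beta_c(g,a)$ is the infimum of the $\beta$ for which $\sum_uS(u)=\infty$.

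\paragraph{General processes}
We only use four properties of this model. For a finite set $D$, write $x(D)=\sum_{u\in D}x(u)$. For a cube $Q$ of side $r$, set
\[
\chi(r)=r^{-n}\Var x(Q),\qquad V(r)=r^{-2n}\Var x(Q).
\]
A \emph{precision profile} is a finitely supported function $\tau:\Z^n\to[0,\infty)$. It defines a noisy observation of the pixels,
\[
y_\tau(u)=\tau(u)\,x(u)+W_u(\tau(u)),
\]
where the $W_u$ are independent Brownian motions, independent of $x$. We write $\E_\tau$, $\Var_\tau$ and $\Cov_\tau$ for conditional moments given $y_\tau$. A function is \emph{local} if it depends on finitely many pixels. A law is \emph{associated} if any two square-integrable nondecreasing local functions have a nonnegative covariance. We assume that, for some $K\ge1$ and $\theta>0$:
\begin{enumerate}[label=\textbf{A\arabic*}]
\item (Ferromagnetism.) For every precision profile $\tau$, almost surely, the law of $x$ given $y_\tau$ is associated and $\Cov_\tau(x(u),x(v))\le S(u-v)$ for all $u,v$.
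\item (Decay across scales.) $S(u)\le K(r/|u|)^\theta\,V(r)$ for all integers $1\le r\le|u|$.
\item (Fourth moments.) $\E[x(Q)^4]\le K(\Var x(Q))^2$ for every cube $Q$.
\item (Fisher information of pixels.) $\big(\E\sum_ub(u)\partial_uf(x)\big)^2\le K\|b\|^2\,\E[f(x)^2]$ for all finitely supported $b$, and all smooth bounded local $f$ with bounded gradient.
\end{enumerate}
These assumptions allow the correlations to be non-summable, and they involve no convexity.

\begin{proposition}\label{prop:phi4}
Let $g>0$, $a\in\R$ and $0<\beta\le\beta_c$.
\begin{enumerate}[label=(\roman*)]
\item For $n\ge3$, the $\varphi^4$ model satisfies {\rm A1--A4} with $\theta=n-2$.
\item The restriction of the three-dimensional model to $\Z^2\times\{0\}$ satisfies {\rm A1--A4} with $n=2$ and $\theta=1$.
\item The planar model satisfies {\rm A1}, {\rm A3} and {\rm A4}. It satisfies {\rm A2} if $S(u)\asymp|u|^{-1/4}$, as is conjectured at $\beta_c$.
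\end{enumerate}
\end{proposition}

The proof, in Appendix~\ref{app:phi4}, combines known correlation inequalities. From now on, $C$ and $c$ denote positive constants which depend only on $(n,K,\theta)$, or on the parameters of the model in statements specific to $\varphi^4$. They never depend on $L$ or on the scale.

\section{Regularity and Locality of Wavelet Conditional Scores}
\label{sec:scores}

\subsection{Renormalized Distributions}

\paragraph{Entropy of block sums}
Let $\ell$ be a power of two and $\cB$ a finite family of dyadic blocks of side $\ell$. The renormalized field is
\[
X=\big(x(B)/\sqrt{\Var x(B)}\big)_{B\in\cB}.
\]
We write $h$ for the differential entropy, and $\cJ$ for the Fisher information, which is the mean squared norm of the score. Assumption A4 only gives $\cJ(X)\le K\chi(\ell)|\cB|$, and $\chi(\ell)$ diverges at a critical point. The following bounds do not depend on $\ell$.

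\begin{theorem}\label{thm:entropy}
Assume {\rm A1--A4}. There exist $\alpha,\kappa\in(0,1)$, depending only on $(n,\theta)$, such that the following holds for every $\ell$.
\begin{enumerate}[label=(\roman*)]
\item For every $\cB$ and $0<\sigma\le1$, with an independent $Z\sim\mathcal N(0,\Id)$,
\[
\cJ(X+\sigma Z)\le C\sigma^{2\alpha-2}|\cB|\qquad\text{and}\qquad h(X+\sigma Z)-h(X)\le C\sigma^{2\alpha}|\cB| .
\]
\item If $\cB$ is a cube of blocks, tiled by cubic patches $P$ of $R^n$ blocks, then
\[
\sum_Ph(X_P)-h(X)\le CR^{-\kappa}|\cB| .
\]
\end{enumerate}
\end{theorem}

Part (i) shows that the renormalized law does not concentrate near a singular set as $\ell$ grows. Part (ii) shows that its entropy per coefficient is determined, up to $O(R^{-\kappa})$, by patches of side $R$, although the correlation length may be infinite.

\paragraph{Screening by noisy observations}
The proof is in Appendices~\ref{app:obs} and~\ref{app:entropy}. If all pixels are observed with precision $\mu$, the conditional covariances of a pixel with the others sum to at most $1/\mu$ on average. By A1, they are also nonnegative and bounded by $S$. The sum of their squares over distant pixels is therefore small. These squares measure the flow of information between distant regions, which leads to (ii). For (i), we observe the field precisely, except in a sparse random family of cells where it is only weakly observed. Each of these cells keeps a definite variance because of screening. The cells are nearly uncorrelated because they are sparse, and hence nearly independent because they are associated. Their sum acts on $x(B)$ as a smoothing noise, much larger than the noise that was added.

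\paragraph{Conditional scores}
Theorem~\ref{thm:entropy} has the following consequence, proved in Appendix~\ref{app:scores}.

\begin{theorem}\label{thm:scores}
Assume {\rm A1--A4}. For every $L$, every scale $j$, every $t>0$ and every $R\ge1$,
\[
\E\|\bs_{j,t}\|^2\le C\max(1,t^{\alpha-1})\,\od_j
\qquad\text{and}\qquad
\int_0^\infty\E\|\bs_{j,t}-\bs^R_{j,t}\|^2\,\rmd t\le CR^{-\kappa}\,\od_j .
\]
\end{theorem}

For an arbitrary distribution, $\E\|\bs_{j,t}\|^2$ may be of order $\od_j/t$. The first bound is integrable at $t=0$, so the reverse diffusion can be run to the end. The second bound shows that the same receptive field can be used at all scales.

\paragraph{Related work}
Wavelet conditional models of $\varphi^4$ were introduced by \citet{marchand2022}. Their conditioning and locality were studied numerically by \citet{lempereur2024}, and the method was extended to frustrated systems by \citet{bandini2026}. \citet{kadkhodaie2023} tested the locality of conditional scores on images. \citet{guth2023} proved conditional log-concavity for a first high-frequency band of scalar potential energies. Its iteration over scales relies on an assumed self-similarity of the energy. \citet{delbono2026} show that a local single-scale score can have a small error and still miss the critical behaviour, which supports the use of \eqref{eq:err}. General convergence theorems for diffusions \citep{chen2023,benton2024,conforti2025} require a Lipschitz score, early stopping or a bound on the Fisher information. They do not provide such bounds uniformly over scales, and they do not address the cost of evaluating the score.

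In mathematical physics, renormalized energies have been controlled at weak coupling \citep{gawedzki1985}, for one step near a critical point \citep{haller1996}, and under strong mixing \citep{bertini1999}. In general they may fail to be quasilocal \citep{vanenter1993}. Our estimates hold on average over configurations, which is weaker than quasilocality, but they hold at all scales and all couplings. Noisy observations are a form of stochastic localization \citep{eldan2020,elalaoui2022}. The idea of bounding the resulting conditional covariances with the inequality of \citet{ding2023} is due to \citet{bauerschmidt2024}. Conditioning outside a sparse set goes back to the local limit theorem of \citet{dobrushin1977}, and we deduce approximate independence from the inequality of \citet{newman1980}.

\subsection{Discretization and Accuracy for Critical Processes}

We now extend Theorem~3 of \citet{guth2022} to non-Gaussian processes, with local scores and with the error \eqref{eq:err}.

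\begin{theorem}\label{thm:main}
Assume {\rm A1--A4}. Let $R\ge1$, $N\ge C$, $T=\log N$ and $t_k=T(k/N)^{2/\alpha}$. For every $L$, the WSGM with scores $\hat\bs_{j,k}=\bs^R_{j,t_k}$ satisfies
\[
\Err\le C\Big(\frac{\log^2N}{N}+R^{-\kappa}\Big).
\]
With the uniform schedule $t_k=Tk/N$, the same bound holds with $(\log N/N)^\alpha$ in place of $\log^2N/N$.
\end{theorem}

The proof is in Appendix~\ref{app:scores}. For the critical $\varphi^4$ model in dimension $n\ge3$, we thus obtain $\Err\le\varepsilon$ with
\[
N=O\big(\varepsilon^{-1}\log^2(1/\varepsilon)\big)\qquad\text{and}\qquad R=O(\varepsilon^{-1/\kappa}),
\]
whatever the size $L$.

\section{Acceleration with WSGM: Complexity Bounds}
\label{sec:acceleration}

\subsection{Learning and Sampling in Linear Time}

Local scores depend on a bounded number of variables, but they could still become more complicated functions as the scale grows. Theorem~\ref{thm:entropy}(i) excludes this.

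The \emph{window shape} of a position $u$ is the set of differences $v-u$, for $v$ in the grid with $|v-u|\le R$. It is the same for all positions away from the border. For each scale, time step and shape, we use one network $f$, which maps the window of $(\ox_{j,t_k},x_j)$ around $u$ to $\hat\bs_{j,k}(u)$. Its empirical denoising loss is the average of
\begin{equation}\label{eq:loss}
\big\|f(\text{window around }u)+(1-\rme^{-2t_k})^{-1/2}z(u)\big\|^2
\end{equation}
over the positions of that shape and over the training samples, each with its own noise $z$. We take the scalar normalization factors as known.

\begin{theorem}\label{thm:learning}
Assume {\rm A1--A4} and let $\varepsilon>0$. There exist integers $N,R,m$ and a finite set $\mathcal F$ of ReLU networks, depending only on $(\varepsilon,n,K,\theta)$, such that the following holds for every $L$. Use the first schedule of Theorem~\ref{thm:main}, and select each network in $\mathcal F$ by minimizing its empirical denoising loss over $m$ independent samples of $x_0$. Then
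\[
\E\big[\KL(p_j\|\tilde p_j)\big]\le\varepsilon\,d_j\qquad\text{for all }0\le j\le J,
\]
where the expectation is over the training data. Training and sampling both require $O(L^n)$ arithmetic operations and Gaussian draws.
\end{theorem}

\subsection{A Lower Bound for Single-Scale Models}

A single-scale model applies \eqref{eq:euler} directly to $x_0$, without conditioning. Its output defines laws $\tilde p_j$ through the same Haar transform.

\begin{proposition}\label{prop:lower}
Consider the $\varphi^4$ model at $\beta_c$ in dimension $n\ge3$. There exists $\varepsilon_0>0$ such that, for $L$ large enough, any single-scale model with $N$ steps, score approximations of radius $R$ and $\Err\le\varepsilon_0$ satisfies $NR\ge cL^{1/3}$.
\end{proposition}

This holds for any schedule and any choice of the local functions. For a WSGM, $NR$ is bounded. The proposition constrains the receptive field, and says nothing about the cost of score networks that are themselves multiscale. Both results of this section are proved in Appendix~\ref{app:complexity}.

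\section{Discussion}

We proved that the inverse renormalization group of the critical $\varphi^4$ model, in dimension $n\ge3$, is approximated at every scale by a bounded number of local diffusion steps. These steps can be learned from a number of samples which does not depend on the system size. The wavelet conditional distributions need not be close to Gaussian for this to hold. Positive correlations and their decay across scales are the essential ingredients.

Several limitations remain. The planar $\varphi^4$ model is covered only under A2. The exponents $\alpha$ and $\kappa$ given by the proof are very small, and the sizes of the networks and of the training set come from a compactness argument. We only treat Haar wavelets. Finally, our bounds are averages, normalized by the number of coefficients. They do not give the pointwise bounds on conditional Hessians suggested by the experiments of \citet{guth2022}, nor a small total variation error for the whole field. The latter would call for a much faster decay in $R$ in Theorem~\ref{thm:scores}.

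\appendix

\section{Organization of the Appendices}

Appendix~\ref{app:phi4} verifies the assumptions for the $\varphi^4$ model. Appendix~\ref{app:obs} contains the estimates on noisy observations, which are used in Appendix~\ref{app:entropy} to prove Theorem~\ref{thm:entropy}. Appendix~\ref{app:scores} proves Theorems~\ref{thm:scores} and~\ref{thm:main}, and Appendix~\ref{app:complexity} proves the results of Section~\ref{sec:acceleration}.

We will use the following elementary facts. Let $\hat\chi(r)=\sum_{|u|\le r}S(u)$. Assumption A1 with $\tau=0$ gives $S\ge0$. Since $\chi(r)=\sum_uS(u)\prod_i(1-|u_i|/r)_+$, the function $\chi$ is nondecreasing and $\chi(1)=1$. For integers $k,r\ge1$,
\begin{equation}\label{eq:chi}
\chi(kr)\le k^n\chi(r),\qquad \chi(r)\le\hat\chi(r)\le2^n\chi(2r)\le4^n\chi(r),
\end{equation}
where the first bound is the triangle inequality in $L^2$.

\section{Proof of Proposition~\ref{prop:phi4}}
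\label{app:phi4}

We use the classical FKG, Griffiths and Lebowitz inequalities, which extend from Ising models to $\varphi^4$ by \citet{simon1973}. We also use the following four results.
\begin{enumerate}[label=(F\arabic*)]
\item For a finite ferromagnetic $\varphi^4$ model, with site-dependent quadratic terms and an arbitrary external field, the covariance of two spins is at most its value in zero field (\citealp{ding2023}; \citealp[Proposition~2.4]{bauerschmidt2024}).
\item $S(u)\le S(v)$ whenever $n|v|\le|u|$. This follows from the Messager--Miracle-Sol\'e inequalities \citep[Section~5]{adc2021}.
\item For $n\ge3$, $\beta\le\beta_c$ and $1\le r\le\rho$, we have $\hat\chi(\rho)/\rho^2\le C\hat\chi(r)/r^2$. This is the sliding-scale infrared bound \citep[Theorem~5.6]{adc2021}.
\item At $\beta_c$, $S(u)\ge c|u|^{1-n}$ for $u\ne0$. This is Simon's bound, see \citet[(1.7)]{dcp2025}.
\end{enumerate}
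By the Griffiths inequalities, finite-volume two-point functions increase to $S$. The Lebowitz inequality gives $\E[x(D)^4]\le3(\Var x(D))^2$ for every finite $D$, in finite volume and hence in the limit. This proves A3, and makes the variables $x(u)^2$ uniformly integrable as $\Omega\uparrow\Z^n$.

Conditioning on $y_\tau$ multiplies the law of $x$ by a constant times
\[
\exp\sum_u\big(y_\tau(u)x(u)-\tau(u)x(u)^2/2\big).
\]
This function is bounded, continuous and local. The conditional law is thus a limit of finite $\varphi^4$ models, with external field $y_\tau$ and quadratic coefficients $a+\tau(u)/2$. They are associated by the FKG inequality. By (F1), their covariances increase when the field is removed. By the second Griffiths inequality, they increase again when $\tau$ is set to zero. This proves A1.

In finite volume, integration by parts gives $\E[b\cdot\nabla f]=\E[f\,b\cdot\nabla E]$ and
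\[
\E[(b\cdot\nabla E)^2]=\E[b^\top\nabla^2E\,b]\le(2n\beta+12g+2|a|)\|b\|^2 .
\]
The Cauchy--Schwarz inequality gives A4, which passes to the limit.

For $n\ge3$ and $r\le|u|$, (F2), (F3) and \eqref{eq:chi} give
\[
S(u)\le C|u|^{-n}\hat\chi(|u|)\le C|u|^{2-n}r^{-2}\chi(r)=C(r/|u|)^{n-2}V(r).
\]
This proves (i). A planar section inherits A1, A4 and the Lebowitz inequality. The average over a cube is a mean of averages over squares, so its variance is at most that of the average over a square. Hence A2 is also inherited, which proves (ii). Finally, $S(u)\asymp|u|^{-1/4}$ implies $V(r)\ge cr^{-1/4}$, and thus A2 with $\theta=1/4$. \qed

\section{Noisy Observations of a Ferromagnet}
\label{app:obs}

We now assume A1--A4. Decreasing $\theta$ preserves A2, so we suppose that $\theta\le1/6$, and we set $\zeta=\theta/n$. Summing A2 over $r<|u|\le\rho$ and using \eqref{eq:chi} gives, for every real $\rho\ge r$,
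\begin{equation}\label{eq:growth}
\hat\chi(\rho)\le C(\rho/r)^{n-\theta}\chi(r).
\end{equation}
We write $M_\tau(u,v)=\E[\Cov_\tau(x(u),x(v))]$, and $\mu1_D$ for the profile equal to $\mu$ on $D$ and to zero elsewhere.

Let $(\tau_s)$ be a nondecreasing affine path of profiles, and let $F,F'$ be Lipschitz local functions of $x$. The variable $y_{\tau_s}$ is a sufficient statistic for the observations up to time $s$. The filtering equation, which is the equation of stochastic localization \citep{eldan2020,elalaoui2022}, reads
\[
\rmd\,\E_{\tau_s}F=\sum_w\dot\tau_s(w)^{1/2}\Cov_{\tau_s}(F,x(w))\,\rmd\hat W_w(s),
\]
with independent Brownian motions $\hat W_w$. The integrands are bounded by A1. The It\^o isometry then gives
\begin{equation}\label{eq:flow}
\frac{\rmd}{\rmd s}\E\big[\E_{\tau_s}F\;\E_{\tau_s}F'\big]=\sum_w\dot\tau_s(w)\,\E\big[\Cov_{\tau_s}(F,x(w))\Cov_{\tau_s}(F',x(w))\big].
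\end{equation}
In particular, $\Var(\E_\tau F)$ is nondecreasing in $\tau$.

\begin{lemma}\label{lem:basic}
Let $D$ be finite and $\mu>0$.
\begin{enumerate}[label=(\alph*)]
\item $0\le M_\tau(u,v)\le S(u-v)$, and $M_\tau(u,v)$ is nonincreasing in $\tau$.
\item $\Var(\E_\tau|x(D)|)\le\Var(\E_\tau x(D))$.
\item $\sum_{u,v\in D}M_{\mu1_D}(u,v)\le|D|/\mu$.
\item There is a finite $D'\supset D$ such that $\sum_{v\in D}M_{\mu1_{D'}}(u,v)\le2/\mu$ for all $u\in D$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The bounds follow from A1. For $F=x(u)$ and $F'=x(v)$, the right side of \eqref{eq:flow} is nonnegative, and the left side is the derivative of $-M_{\tau_s}(u,v)$.

(b) The functions $x(D)\pm|x(D)|$ are nondecreasing. By association,
\[
\big|\Cov_\tau(|x(D)|,x(w))\big|\le\Cov_\tau(x(D),x(w)).
\]
Integrate \eqref{eq:flow} along $\tau_s=s\tau$ for each of the two functions, with $F'=F$.

(c) The sum is the minimum mean square error for estimating $x(D)$. The estimator $\mu^{-1}\sum_{u\in D}y_{\mu1_D}(u)$ has error $|D|/\mu$.

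(d) By (a), $M_{\mu1_{D'}}(u,v)$ decreases to a nonnegative limit as $D'\uparrow\Z^n$. By stationarity, this limit is a function $M(u-v)$. By (c), $\sum_{u,v\in Q}M(u-v)\le|Q|/\mu$ for every cube $Q$, so $\sum_uM(u)\le1/\mu$. Since $D$ is finite, any large enough $D'$ works.
\end{proof}

The next lemma is the screening estimate. Its second part shows that a precision $\mu\ll1/\chi(r)$ reveals little about a block of side $r$, however many pixels are observed.

\begin{lemma}\label{lem:screen}
Let $r\ge1$ be an integer, $\mu>0$ and $S_r(u)=V(r)\min(1,r/|u|)^\theta$.
\begin{enumerate}[label=(\alph*)]
\item For every finite $D$,
\[
\sum_{u,v\in D}S_r(u-v)M_{\mu1_D}(u,v)\le C|D|\,V(r)\,\mu^{-1}\min(1,\mu\chi(r))^\zeta .
\]
\item For every cube $Q$ of side $r$ and every profile $\tau\le\mu$,
\[
\Var(\E_\tau x(Q))\le C(\mu\chi(r))^\zeta\,\Var x(Q).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
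(a) If $\mu\chi(r)\ge1$, use $S_r\le V(r)$ and Lemma~\ref{lem:basic}(c). Otherwise set $\rho=r(\mu\chi(r))^{-1/n}$. Pairs with $|u-v|\le\rho$ contribute at most $|D|V(r)\hat\chi(\rho)$, by Lemma~\ref{lem:basic}(a). The other pairs contribute at most $V(r)(r/\rho)^\theta|D|/\mu$, by Lemma~\ref{lem:basic}(c). By \eqref{eq:growth}, both terms satisfy the stated bound.

(b) For every cube $Q'$ of side $r$, every $u\in Q'$ and every $v$, we have
\begin{equation}\label{eq:cubecov}
\sum_{u'\in Q'}S(u'-v)\le Cr^nS_r(u-v).
\end{equation}
Indeed, if $|u-v|\le2r$, the sum is at most $\hat\chi(3r)\le Cr^nV(r)$. Otherwise $|u'-v|\ge|u-v|/2\ge r$, and A2 applies.

Let $D$ be a large cube tiled by translates $Q'$ of $Q$. By \eqref{eq:flow},
\[
\sum_{Q'}\Var(\E_{\mu1_D}x(Q'))=\int_0^\mu\sum_{Q'}\sum_{v\in D}\E\big[\Cov_{s1_D}(x(Q'),x(v))^2\big]\,\rmd s .
\]
Expand one factor of the square as a sum over $u\in Q'$, and bound the other with A1 and \eqref{eq:cubecov}. By (a), the result is at most
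\[
Cr^n\int_0^\mu\sum_{u,v\in D}S_r(u-v)M_{s1_D}(u,v)\,\rmd s\le C\,\frac{|D|}{r^n}\,(\mu\chi(r))^\zeta\,\Var x(Q).
\]
If $D$ is large enough, at least half of the $|D|/r^n$ tiles $Q'=Q+w$ satisfy $\tau(\cdot-w)\le\mu1_D$. For each of them, $\Var(\E_{\mu1_D}x(Q'))\ge\Var(\E_\tau x(Q))$ by monotonicity and stationarity.
\end{proof}

\section{Proof of Theorem~\ref{thm:entropy}}
\label{app:entropy}

We set $q=11+18n/\theta$, $\alpha=2\zeta/(3q)$ and $\kappa=\alpha\theta/4$.

\subsection{Regularity}

By de Bruijn's identity, $h(X+\sigma Z)-h(X)=\frac12\int_0^{\sigma^2}\cJ(X+\sqrt sZ)\,\rmd s$. It is thus enough to bound the Fisher information. Fix $B\in\cB$, and let $\cJ_B$ be the mean square of the coordinate $B$ of the score of $X+\sigma Z$. Set
\[
\Lambda=2/\sigma^2,\qquad\mu_1=\Lambda/\chi(\ell).
\]
We prove that $\sigma^2\cJ_B\le C\Lambda^{-\alpha}$. Since $\sigma^2\cJ_B\le1$ always holds, we may suppose that $\Lambda$ exceeds a large constant.

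Assumption A4, with $b=(\chi(\ell)/\ell^n)^{1/2}1_B$, gives
\[
\big(\E\,\partial_Bf(X+\sigma Z)\big)^2\le K\chi(\ell)\,\E[f(X+\sigma Z)^2]
\]
for all test functions $f$. By duality, $\sigma^2\cJ_B\le K\sigma^2\chi(\ell)=2K/\mu_1$. This suffices if $\mu_1\ge\Lambda^{4/q}$. We now suppose that $\mu_1\chi(1)<\Lambda^{4/q}$.

\paragraph{Step 1: choice of scales}
Recall that $\mu_1\chi(\ell)=\Lambda$. Let $r<\ell$ be the largest power of two such that $\mu_1\chi(r)\le\Lambda^{4/q}$, and define
\[
\Gamma=(\mu_1\chi(r))^{1/4},\qquad\mu_0=\mu_1\Gamma^{-5}.
\]
By \eqref{eq:chi}, $c\Lambda^{1/q}\le\Gamma\le\Lambda^{1/q}$, so $\Gamma$ is large. Let $\rho$ be the power of two such that $\Gamma^{6/\theta}\le\rho/r<2\Gamma^{6/\theta}$. Using \eqref{eq:chi} again,
\begin{equation}\label{eq:scales}
\mu_0\chi(r)=\Gamma^{-1},\qquad(\ell/r)^n\ge\chi(\ell)/\chi(r)\ge\Gamma^{q-4},\qquad(\ell/\rho)^n\ge2^{-n}\Gamma^7 .
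\end{equation}
In particular $4r\le\rho<\ell$.

\paragraph{Step 2: hiding a sparse set of cells}
Tile $B$ by cubes of side $\rho$, called cells. Declare each cell \emph{hidden} with probability $\Gamma^{-3}$, independently of everything else. Let $H$ be the union of the hidden cells. Let $D$ be the union of the blocks of $\cB$, and take $D'$ from Lemma~\ref{lem:basic}(d) with $\mu=\mu_0$. Define the random profile
\[
\tau=\mu_01_{D'}+(\mu_1-\mu_0)1_{D\setminus H}.
\]

We build the noise $\sigma Z$ from the observation noise. Set $z(u)=W_u(\mu_1)/\mu_1$ for $u\in D\setminus H$. For $u\in H$, let $z(u)$ be a new independent $\mathcal N(0,1/\mu_1)$ variable. Let $Z'$ be an independent standard Gaussian vector, let $\nu^2=\ell^n/\mu_1$, and set
\[
Y_{B'}=\nu^{-1}\big(x(B')+z(B')\big)+Z'_{B'},\qquad B'\in\cB .
\]
Then $Y$ has the law of $\sqrt2\sigma^{-1}(X+\sigma Z)$, and the coordinate $B$ of its score is $-\E[Z'_B|Y]$.

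Let $\cG$ be the $\sigma$-field generated by $H$, $y_\tau$, $(z(u))_{u\in H}$ and $(Z'_{B'})_{B'\ne B}$. Given $\cG$, the field $x$ has its conditional law given $y_\tau$, and $Z'_B$ is an independent standard Gaussian. Set
\[
U=x(H)/\nu,\qquad \hat Z=\E[Z'_B\,|\,\cG,\,U+Z'_B].
\]
Since $x(u)+z(u)=y_\tau(u)/\mu_1$ on $D\setminus H$, the vector $Y$ is determined by $\cG$ and $U+Z'_B$. The Jensen and H\"older inequalities, with $\E\hat Z^4\le3$, give
\[
\sigma^2\cJ_B=2\,\E\big[\E[Z'_B|Y]^2\big]\le2\,\E\hat Z^2\le3\,(\E|\hat Z|)^{2/3}.
\]
It remains to prove that $\E|\hat Z|\le C\Gamma^{-\zeta}$.

\paragraph{Step 3: upper bounds on conditional moments}
Write $U=\sum_iU_i$, where $U_i=x(B_i)/\nu$ and the $B_i$ are the hidden cells. Define the nonnegative variables
\[
\Sigma=\sum_i\Var_\tau U_i,\qquad\Delta=\sum_{i\ne i'}\Cov_\tau(U_i,U_{i'}),\qquad\Theta=\sum_i\E_\tau U_i^4 .
\]
For every value of $H$, Lemma~\ref{lem:basic}(a) gives $M_\tau\le M_{\mu_01_{D'}}$ entrywise, and the latter matrix does not depend on $H$. Its entries sum to at most $2\ell^n/\mu_0=2\nu^2\Gamma^5$ over $B\times B$. Two pixels of $B$ are both hidden with probability $\Gamma^{-3}$ if they are in the same cell, and $\Gamma^{-6}$ otherwise. Hence
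\begin{equation}\label{eq:moments}
\E\Sigma\le2\Gamma^2,\qquad\E\Delta\le2\Gamma^{-1}.
\end{equation}
By A3, \eqref{eq:chi} and \eqref{eq:scales},
\begin{equation}\label{eq:fourth}
\E\Theta\le K\Gamma^{-3}(\rho/\ell)^n(\mu_1\chi(\rho))^2\le K\Gamma^5(r/\ell)^n(\rho/r)^{3n}\le C\Gamma^{9-q+18n/\theta}=C\Gamma^{-2}.
\end{equation}

\paragraph{Step 4: the hidden cells keep their variance}
We claim that
\begin{equation}\label{eq:lowervar}
\mathbb P(\Sigma\ge c\Gamma)\ge1-C\Gamma^{-\zeta}.
\end{equation}
Condition on $H$. In each hidden cell, tile the concentric cube of side $\rho/2$ by cubes of side $r$, called inner cubes. Let $Q$ be one of them. It is at distance at least $\rho/4$ from $D\setminus H$. By A1 and A2, for every profile, the conditional covariance of $x(Q)$ with a pixel of $D\setminus H$ is at most $Kr^n(4r/\rho)^\theta V(r)$.

Apply Lemma~\ref{lem:screen}(b) to the profile $\mu_01_{D'}$, and integrate \eqref{eq:flow} from this profile to $\tau$. In each squared covariance, bound one factor as above, and sum the other with Lemma~\ref{lem:basic}(a) and (d). This gives
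\begin{align*}
\Var(\E_\tau x(Q))&\le C\Gamma^{-\zeta}\Var x(Q)+\mu_1\cdot Kr^n(4r/\rho)^\theta V(r)\cdot2r^n/\mu_0\\
&\le C(\Gamma^{-\zeta}+\Gamma^{5}\Gamma^{-6})\Var x(Q)\le C\Gamma^{-\zeta}\Var x(Q).
\end{align*}
Let $\xi=x(Q)/\sqrt{\Var x(Q)}$. By Lemma~\ref{lem:basic}(b), both $\E_\tau\xi$ and $\E_\tau|\xi|$ have a variance at most $C\Gamma^{-\zeta}$. Their means are $0$ and $\E|\xi|\ge K^{-1/2}$, where we used A3 and H\"older's inequality. By Chebyshev's inequality, with probability at least $1-C\Gamma^{-\zeta}$,
\[
(\Var_\tau\xi)^{1/2}\ge\E_\tau|\xi|-|\E_\tau\xi|\ge K^{-1/2}/2 .
\]
By Markov's inequality, this holds for at least half of the inner cubes, with probability at least $1-C\Gamma^{-\zeta}$.

The number of hidden cells is binomial, with mean $\Gamma^{-3}(\ell/\rho)^n\ge2^{-n}\Gamma^4$. It exceeds half of its mean with probability at least $1-C\Gamma^{-4}$. Conditional covariances are nonnegative, so $\nu^2\Sigma$ is at least the sum of $\Var_\tau x(Q)$ over the inner cubes. On the intersection of the two events,
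\[
\Sigma\ge c\,\Gamma^{-3}(\ell/r)^n\,r^n\chi(r)/\nu^2=c\,\Gamma^{-3}\mu_1\chi(r)=c\Gamma .
\]
This proves \eqref{eq:lowervar}.

\paragraph{Step 5: smoothing}
Let $\phi$ and $\phi_i$ be the characteristic functions of $U$ and $U_i$ given $\cG$. The $U_i$ are conditionally associated. For such variables, the inequality of \citet{newman1980} states that
\[
\Big|\phi(\omega)-\prod_i\phi_i(\omega)\Big|\le\frac{\omega^2}2\sum_{i\ne i'}\Cov_\tau(U_i,U_{i'})=\frac{\omega^2}2\Delta .
\]
Apply $\cos y\le1-y^2/2+y^4/24$ to the difference of two conditionally independent copies of $\omega U_i$. This gives $|\phi_i(\omega)|^2\le\exp(-\omega^2\Var_\tau U_i+\omega^4\E_\tau U_i^4)$. The function $y\mapsto\min(1,\rme^y)$ is $1$-Lipschitz, so $\prod_i|\phi_i(\omega)|^2\le\rme^{-\omega^2\Sigma}+\omega^4\Theta$.

Let $f$ be the density of $U+Z'_B$ given $\cG$. By Plancherel's formula,
\[
\|f'\|_2=\Big(\frac1{2\pi}\int\omega^2\rme^{-\omega^2}|\phi(\omega)|^2\,\rmd\omega\Big)^{1/2}\le C\big(\Sigma^{-3/4}+\Theta^{1/2}+\Delta\big).
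\]
We have $\hat Z=-(f'/f)(U+Z'_B)$, and $U+Z'_B$ has conditional variance $\Sigma+\Delta+1$. Split according to whether $|U+Z'_B-\E_\tau U|\le A$. The Cauchy--Schwarz and Chebyshev inequalities, with $\E[\hat Z^2|\cG]\le1$, give
\[
\E\big[|\hat Z|\,\big|\,\cG\big]\le\sqrt{2A}\,\|f'\|_2+(\Sigma+\Delta+1)^{1/2}/A .
\]
We use this bound with $A=\Gamma^{7/6}$ when $\Sigma\ge c\Gamma$, and the trivial bound $1$ otherwise. By \eqref{eq:moments}, \eqref{eq:fourth} and \eqref{eq:lowervar},
\[
\E|\hat Z|\le C\Gamma^{-\zeta}+C\Gamma^{7/12}\big(\Gamma^{-3/4}+\Gamma^{-1}\big)+C\Gamma^{-1/6}\le C\Gamma^{-\zeta},
\]
because $\zeta\le1/6$. Hence $\sigma^2\cJ_B\le C\Gamma^{-2\zeta/3}\le C\Lambda^{-\alpha}$, which proves (i). \qed

\subsection{Locality}

For a random vector divided into patches, let $\TC(X)=\sum_Ph(X_P)-h(X)$. It is the KL divergence of its law from the product of its patch marginals. It is thus nonnegative, and does not increase when a function is applied to each patch. By (i), the entropies of all subvectors of $X$ are finite, and $h(X)\ge h(X+Z)-C|\cB|\ge-C|\cB|$. This proves (ii) for $R=1$, so we suppose that $R\ge2$. Set
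\[
\sigma^2=R^{-\theta/4},\qquad w=\lfloor R^{1/2}\rfloor,\qquad Y=X+\sigma Z .
\]

\paragraph{Adding noise}
Since $h(X_P)\le h(Y_P)$, part (i) gives
\begin{equation}\label{eq:tc1}
\TC(X)\le\TC(Y)+C\sigma^{2\alpha}|\cB| .
\end{equation}

\paragraph{Removing corridors}
The \emph{core} of a patch is the cube of $(R-w)^n$ blocks which shares its lowest corner. Pixels of different cores are at distance at least $r=w\ell$. Let $Y^\circ$ be the restriction of $Y$ to the cores. It omits at most $n(w/R)|\cB|$ coordinates. The entropy of a coordinate of $Y$, given any set of other coordinates, lies between $\frac12\log(2\pi\rme\sigma^2)$ and $\frac12\log(2\pi\rme(1+\sigma^2))$. By the chain rule,
\begin{equation}\label{eq:tc2}
\TC(Y)\le\TC(Y^\circ)+\frac{nw}{2R}\log(1+\sigma^{-2})\,|\cB| .
\end{equation}

\paragraph{Passing to pixels}
Let $D_P$ be the set of pixels in the core of $P$, let $D=\bigcup_PD_P$, and let $\mu=1/(\sigma^2\chi(\ell))$. The block sums of $y_{\mu1_D}$, divided by $\mu(\ell^n\chi(\ell))^{1/2}$, have the law of $Y^\circ$. The noises in different cores are independent. Writing $\mathrm I$ for the mutual information, we obtain
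\begin{align*}
\TC(Y^\circ)\le\TC(y_{\mu1_D})&=\sum_P\mathrm I(x;y_{\mu1_{D_P}})-\mathrm I(x;y_{\mu1_D})\\
&=\frac12\int_0^\mu\sum_P\sum_{u\in D_P}\big[M_{s1_{D_P}}(u,u)-M_{s1_D}(u,u)\big]\,\rmd s .
\end{align*}
The last equality is the identity $\frac{\rmd}{\rmd s}\mathrm I(x;y_{s1_D})=\frac12\sum_{u\in D}M_{s1_D}(u,u)$ of \citet{guo2005}.

Apply \eqref{eq:flow} along $\tau_{s'}=s1_{D_P}+s'1_{D\setminus D_P}$ for $0\le s'\le s$, and note that $\tau_{s'}\ge s'1_D$. By A1, A2 and Lemma~\ref{lem:basic}(a), the bracket equals
\[
\int_0^s\sum_{v\in D\setminus D_P}\E\big[\Cov_{\tau_{s'}}(x(u),x(v))^2\big]\,\rmd s'\le K\int_0^\mu\sum_{v\in D}S_r(u-v)M_{s'1_D}(u,v)\,\rmd s' .
\]
Summing over $u$ with Lemma~\ref{lem:screen}(a) gives
\[
\TC(Y^\circ)\le C\mu|D|\,V(r)\big(1+\log_+(\mu\chi(r))\big).
\]
Now $\mu|D|\le\sigma^{-2}|\cB|/V(\ell)$. Moreover $V(r)\le Cw^{-\theta}V(\ell)$ by \eqref{eq:growth}, and $\mu\chi(r)\le\sigma^{-2}w^n$ by \eqref{eq:chi}. With \eqref{eq:tc1} and \eqref{eq:tc2}, we conclude that
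\[
\TC(X)\le C\big(R^{-\alpha\theta/4}+R^{-1/2}\log R+R^{-\theta/4}\log R\big)|\cB|\le CR^{-\kappa}|\cB| .
\]
This proves (ii). \qed

\section{Proofs of Theorems~\ref{thm:scores} and~\ref{thm:main}}
\label{app:scores}

Fix a scale $j$, and drop it from $\ox_j$, $\ox_{j,t}$, $\bs_{j,t}$ and $\od_j$. Let $X$ be the renormalized field on all blocks of side $\ell=2^{j-1}$ in the signal. It has at most $2\od$ coordinates. For $j\le J$, we have $(x_j,\ox)=\lambda OX$, where $\lambda>0$ and $O$ applies the same orthogonal matrix to each group of $2^n$ sibling blocks. We claim that
\begin{equation}\label{eq:lambda}
1\le\lambda\le C .
\end{equation}
In one group, the total variance of $OX$ is $2^n$. Its low-pass coordinate has a variance in $[1,2^n]$, because $S\ge0$. The other $2^n-1$ coordinates have a mean variance $\lambda^{-2}$, so $\lambda\ge1$. The entropy of the group is at most $C-(2^n-1)\log\lambda$, by comparison with a Gaussian. It is at least $-C$ by Theorem~\ref{thm:entropy}(i) with $\sigma=1$. This proves \eqref{eq:lambda}. For $j=J+1$, we have $\ox=X$, and all that follows applies with $\lambda=1$.

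\subsection{Proof of Theorem~\ref{thm:scores}}

Let $\Phi(t)=\E\|\bs_t\|^2$, $\sigma_t^2=\rme^{2t}-1$ and $\mathcal H(t)=h(\ox+\sigma_tz\,|\,x_j)$. Since $\rme^t\ox_t=\ox+\sigma_tz$, the conditional Fisher information of $\ox+\sigma_tz$ is $\rme^{-2t}\Phi(t)$. This quantity is therefore nonincreasing, and de Bruijn's identity gives $\mathcal H'=\Phi$.

\paragraph{Regularity}
Adding independent noise to $x_j$ increases the joint entropy. For $\sigma_t\le1$, Theorem~\ref{thm:entropy}(i) and \eqref{eq:lambda} thus give
\[
t\rme^{-2t}\Phi(t)\le\int_0^t\Phi=h(x_j,\ox+\sigma_tz)-h(x_j,\ox)\le h(X+\lambda^{-1}\sigma_tZ)-h(X)\le Ct^\alpha\od .
\]
For larger $t$, \eqref{eq:score} gives $\Phi(t)\le\od/(1-\rme^{-2t})\le2\od$. This proves the first bound.

\paragraph{Locality}
Decreasing $R$ by a factor at most two, we suppose that it is a power of two. If $R$ is at least the side of the grid, then $\bs^R_t=\bs_t$. Otherwise, tile the grid by patches $P$ of side $R$. Define $\Phi_P$ and $\mathcal H_P$ as above, for the restriction of $(x_j,\ox)$ to $P$, and let $\Phi_*=\sum_P\Phi_P$.

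By \eqref{eq:score}, the conditional score of this restriction is the conditional expectation of $(\bs_t(u))_{u\in P}$ given $(\ox_t(v),x_j(v))_{v\in P}$. The window around $u\in P$ contains $P$. Hence
\begin{equation}\label{eq:patch}
\E\|\bs_t-\bs^R_t\|^2\le\Phi(t)-\Phi_*(t).
\end{equation}
Entropy is subadditive and decreases under conditioning, so $\mathcal H(T)\le\sum_P\mathcal H_P(T)$. For every $T$, we obtain
\begin{equation}\label{eq:intloc}
\int_0^T(\Phi-\Phi_*)\le\sum_P\mathcal H_P(0)-\mathcal H(0)=\TC(x_j,\ox)-\TC(x_j)\le\TC(X)\le CR^{-\kappa}\od .
\end{equation}
We used that $\lambda O$ acts invertibly on each patch of $(2R)^n$ blocks, and Theorem~\ref{thm:entropy}(ii). \qed

\subsection{Discretization lemmas}

Bounds of the following type are standard \citep{benton2024,conforti2025}. We give a proof for the scheme \eqref{eq:euler}, by an entropy calculation in discrete time similar to that of \citet{reeves2025}. Let
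\[
\cR[\Phi]=\sum_{k=1}^N\int_{t_{k-1}}^{t_k}|\Phi(t)-\Phi(t_k)|\,\rmd t .
\]
Let $\mathcal K_j$ be the average over $x_j\sim p_j$ of the KL divergence of the conditional law of $\ox$ from that of $\tilde x_0$.

\begin{lemma}\label{lem:disc}
If $T\ge1$ and all $\delta_k\le1$, then
\[
\mathcal K_j\le\od\,\rme^{-2T}+\cR[\Phi]+C\od\sum_k\delta_k^2+3\sum_k\delta_k\,\E\|\bs_{t_k}-\hat\bs_{j,k}\|^2 ,
\]
where $\hat\bs_{j,k}$ is evaluated at $(\ox_{t_k},x_j)$.
\end{lemma}

\begin{proof}
Given $x_j$, the sequence $(\ox_{t_k})$ is a Markov chain, and so is its reversal. We bound $\mathcal K_j$ by the divergence between the laws of the two paths, and apply the chain rule. By convexity and $\E\|\ox\|^2=\od$, the initial term is at most $-\frac{\od}2\log(1-\rme^{-2T})\le\od\,\rme^{-2T}$.

Fix $k$, and write $\delta=\delta_k$, $v=1-\rme^{-2\delta}$, $\bs=\bs_{t_k}$ and $\hat\bs=\hat\bs_{j,k}$. Step $k$ contributes
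\[
-h(\ox_{t_{k-1}}|\ox_{t_k},x_j)+\frac{\od}2\log(4\pi\delta)+\frac1{4\delta}\E\|\ox_{t_{k-1}}-(1+\delta)\ox_{t_k}-2\delta\hat\bs\|^2 .
\]
We have $\ox_{t_k}=\rme^{-\delta}\ox_{t_{k-1}}+\sqrt v\,z'$ with an independent standard Gaussian $z'$, and $h(\ox_t|x_j)=\mathcal H(t)-\od t$. Therefore
\[
-h(\ox_{t_{k-1}}|\ox_{t_k},x_j)=-\frac{\od}2\log(2\pi\rme v)+\int_{t_{k-1}}^{t_k}\Phi-\od\delta .
\]
Since $\E[z'|\ox_{t_k},x_j]=-\sqrt v\,\bs$, the conditional mean of $\ox_{t_{k-1}}$ is $\rme^\delta(\ox_{t_k}+v\bs)$, with mean square error $\rme^{2\delta}(v\od-v^2\Phi(t_k))$. The contribution of step $k$ is thus
\[
\int_{t_{k-1}}^{t_k}\Phi-\frac{\sinh^2\delta}{\delta}\Phi(t_k)+\od\Big(\frac{\rme^{2\delta}-1}{4\delta}-\frac12+\frac12\log\frac{2\delta}v-\delta\Big)+\frac{\E\|e\|^2}{4\delta},
\]
where $e=(\rme^\delta-1-\delta)\ox_{t_k}+2(\sinh\delta-\delta)\bs+2\delta(\bs-\hat\bs)$. The parenthesis is $O(\delta^2)$, and $\sinh^2\delta\ge\delta^2$. Finally, $\E\|\ox_{t_k}\|^2=\od$ and $\Phi(t_k)\le\od/v$, so the last term is at most $C\delta^3\od+3\delta\,\E\|\bs-\hat\bs\|^2$.
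\end{proof}

\begin{lemma}\label{lem:riemann}
Let $\psi(t)=\max(1,t^{\alpha-1})$. Suppose that $0\le F\le\psi$ and that $\rme^{-2t}F(t)$ is nonincreasing. Let $t_k=T(k/N)^b$ with $T\ge1$ and $bT/N\le1$. If $b=2/\alpha$, then $\cR[F]\le CT^2/N$. If $b=1$, then $\cR[F]\le C(T/N)^\alpha+CT^2/N$.
\end{lemma}

\begin{proof}
The $\delta_k$ are nondecreasing and at most $bT/N$. The first interval contributes at most $Ct_1^\alpha$. For $k\ge2$, all values of $F$ on $[t_{k-1},t_k]$ lie between $\rme^{-2\delta_k}F(t_k)$ and $\rme^{2\delta_k}F(t_{k-1})$. Since $\psi(t_{k-1})\le2^b\psi(t_k)$, we have on this interval
\[
|F(t)-F(t_k)|\le F(t_{k-1})-F(t_k)+C\delta_k\psi(t_k).
\]
Moreover, $\sum_k\delta_k^2\psi(t_k)\le(bT/N)\int_0^T\psi\le CT^2/N$. Summation by parts gives
\[
\cR[F]\le Ct_1^\alpha+CT^2/N+\delta_2\psi(t_1)+\sum_{k=2}^{N-1}(\delta_{k+1}-\delta_k)\psi(t_k),
\]
and $\delta_2\psi(t_1)\le Ct_1^\alpha$. If $b=1$, the last sum vanishes. If $b=2/\alpha$, then $t_1^\alpha\le T/N^2$ and $\delta_{k+1}-\delta_k\le Ct_k/k^2$. Each term of the sum is then at most $C(t_k+t_k^\alpha)/k^2\le CT/N^2$.
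\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Consider the first schedule. By Theorem~\ref{thm:scores}, Lemma~\ref{lem:riemann} applies to $\Phi/(C\od)$. It also applies to $\Phi_*/(C\od)$, because $\Phi_*\le\Phi$ and each $\rme^{-2t}\Phi_P(t)$ is nonincreasing. By \eqref{eq:patch} and \eqref{eq:intloc},
\[
\sum_k\delta_k\E\|\bs_{t_k}-\bs^R_{t_k}\|^2\le\int_0^T(\Phi-\Phi_*)+\cR[\Phi]+\cR[\Phi_*]\le C\od\,(R^{-\kappa}+T^2/N).
\]
For any approximations $\hat\bs_{j,k}$ of radius $R$, Lemma~\ref{lem:disc} and Pythagoras' theorem now give
\begin{equation}\label{eq:level}
\mathcal K_j\le C\Big(\frac{\log^2N}N+R^{-\kappa}\Big)\od_j+3\sum_k\delta_k\,\E\|\bs^R_{j,t_k}-\hat\bs_{j,k}\|^2 .
\end{equation}
The last sum vanishes in Theorem~\ref{thm:main}. By the chain rule, $\KL(p_j\|\tilde p_j)=\sum_{i=j+1}^{J+1}\mathcal K_i$, while $d_j=\sum_{i=j+1}^{J+1}\od_i$. This proves the first bound. The uniform schedule is treated in the same way, with $b=1$. \qed

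\section{Proofs of Section~\ref{sec:acceleration}}
\label{app:complexity}

\subsection{Proof of Theorem~\ref{thm:learning}}

Fix $N$ and $R$ so that the first term of \eqref{eq:level} is at most $\varepsilon\od_j/2$, and set $\eta=\varepsilon/(30T)$. There are finitely many time steps and window shapes, so we fix one of each and take the union of the resulting sets $\mathcal F$. At a given scale, stationarity implies that all windows of $(x_j,\ox_j)$ with this shape have the same law. Let $\mathcal P$ be the set of these laws, over all scales, all sizes $L$, and all fields satisfying A1--A4 with the given $(n,K,\theta)$. The scalar $\ox_{J+1}$ is counted as a separate shape.

\paragraph{Compactness}
We first show that $\mathcal P$ is totally bounded in total variation. By Theorem~\ref{thm:entropy}(i) and \eqref{eq:lambda}, each of its elements has a density $\varrho$. For $s\le1$, the convolution $\varrho_s$ of $\varrho$ with $\mathcal N(0,s\Id)$ has a Fisher information at most $C_Rs^{\alpha-1}$, where $C_R$ may depend on $R$. Hence
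\[
\|\varrho_{2s}-\varrho_s\|_1\le\E\|\varrho_s(\cdot-\sqrt sZ)-\varrho_s\|_1\le\sqrt s\int\|\nabla\varrho_s\|\le C_Rs^{\alpha/2}.
\]
Summing over $s/2,s/4,\dots$ gives $\|\varrho_s-\varrho\|_1\le C_Rs^{\alpha/2}$. By \eqref{eq:lambda}, second moments are bounded on $\mathcal P$, which is thus tight. For fixed $s$, Gaussian convolution turns weak convergence into convergence in $L^1$, by Scheff\'e's lemma. The set of all $\varrho_s$ is therefore totally bounded, and so is $\mathcal P$.

\paragraph{Approximation}
Let $\mathcal L_\varrho(f)$ be the expectation of \eqref{eq:loss} when the noiseless window has density $\varrho$. The local score $f_\varrho=\bs^R_{j,t_k}(u)$ minimizes it, and
\[
\E\|f-f_\varrho\|^2=\mathcal L_\varrho(f)-\mathcal L_\varrho(f_\varrho).
\]
By \eqref{eq:score}, each channel of $f_\varrho$ has a fourth moment at most $3(1-\rme^{-2t_k})^{-2}$. There is thus an $A$, independent of $\varrho$, such that clipping the channels of $f_\varrho$ to $[-A,A]$ increases the loss by at most $\eta$.

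For functions $f$ with values in $[-A,A]^{2^n-1}$, integrating \eqref{eq:loss} over the noise gives a uniformly bounded function of the noiseless window. We can therefore choose a finite subset of $\mathcal P$ with the following property: each $\varrho\in\mathcal P$ has a representative $\varrho'$ in it such that $|\mathcal L_\varrho(f)-\mathcal L_{\varrho'}(f)|\le\eta$ for all such $f$. ReLU networks are dense in $L^2$ of any probability measure with finite second moment, and clipping is a ReLU operation. For each representative $\varrho'$, we may thus choose a clipped network whose loss $\mathcal L_{\varrho'}$ is within $\eta$ of the infimum over all such $f$. These networks form the set $\mathcal F$. For every $\varrho\in\mathcal P$,
\[
\min_{f\in\mathcal F}\mathcal L_\varrho(f)\le\mathcal L_\varrho(f_\varrho)+4\eta .
\]

\paragraph{Estimation}
For $f\in\mathcal F$, the loss of one training sample, averaged over positions, has mean $\mathcal L_\varrho(f)$. By Jensen's inequality, its variance is at most a constant $C_\varepsilon$, whatever the number of positions. The empirical minimizer over $m$ samples thus exceeds the minimum of $\mathcal L_\varrho$ on $\mathcal F$ by at most $2|\mathcal F|(C_\varepsilon/m)^{1/2}$ in expectation. Choose $m$ so that this is at most $\eta$.

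The expected squared error at each position and step is then at most $5\eta$. The expectation of the last term of \eqref{eq:level} is at most $15T\eta\,\od_j=\varepsilon\od_j/2$, and we conclude with the chain rule. Training evaluates at most $mN|\mathcal F|$ networks per position, and sampling evaluates $N$. There are $O(L^n)$ positions over all scales, and the Haar transform also takes $O(L^n)$ operations. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Let $r_0$ be the power of two in $[L^{1/3},2L^{1/3})$. By (F3) and (F4), $\hat\chi(r_0)\le CL^{2/3}$ and $\hat\chi(L)\ge cL$. Since $\frac23(1+\log_2\frac54)<1$, for $L$ large enough there is a power of two $r\in[r_0,L)$ such that $\hat\chi(2r)\ge\frac54\hat\chi(r)$. Some $u$ with $|u|>r$ then satisfies $S(u)\ge cr^{-n}\hat\chi(r)$. By (F2), the same lower bound holds for $S(v)$ whenever $|v|\le r/n$.

Let $\ell=2^j$ be the largest power of two at most $r/(3n)$. Consider a block $B$ of side $\ell$, and its translate $B'$ by $2\ell$ along the first axis. Then
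\[
\E[X_BX_{B'}]\ge c\,\ell^nr^{-n}\hat\chi(r)/\chi(\ell)\ge c .
\]
Let $\varrho$ be the joint density of $(X_B,X_{B'})$, and $\varrho'$ the product of its marginals. The second moment of $X_BX_{B'}$ is at most $3$ under $\varrho$, by the Lebowitz inequality, and it equals $1$ under $\varrho'$. By the Cauchy--Schwarz inequality,
\[
\E[X_BX_{B'}]^2\le8\int\big(\sqrt\varrho-\sqrt{\varrho'}\big)^2\le8\,\KL(\varrho\|\varrho').
\]
The mutual information of the two block sums is thus at least $c$.

An output pixel of the single-scale model depends only on the independent Gaussian variables located within distance $NR$. Suppose that $2NR\le\ell$. The blocks of side $\ell$ whose grid coordinates are all even are then mutually independent under $\tilde p_j$. They can be grouped into $2^{-n-1}d_j$ disjoint pairs $(B,B')$ as above. The divergence of a law from any product measure is at least its divergence from the product of its own marginals. The latter is at least the sum of the mutual informations of disjoint pairs. Hence $\KL(p_j\|\tilde p_j)\ge c_0d_j$ for some constant $c_0>0$. With $\varepsilon_0=c_0/2$, the condition $\Err\le\varepsilon_0$ forces $2NR>\ell\ge cL^{1/3}$. \qed

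\end{document}
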